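# HOMOTOPY AND HOMOLOGY CONSTRAINT QUALIFICATIONS IN MULTIOBJECTIVE OPTIMIZATION UNDER FRÉCHET AND DIRECTIONAL DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider finitely many constraints in $\mathbb R^n$. The equalities are continuous, and Fréchet differentiable at a given point. The active inequalities have convex directional derivative there and are Hadamard differentiable or quasiconvex. Those that become equalities after linearization are continuous near the point. We determine exactly when the derivatives at the point, together with a prescribed open set or subcomplex of directions for the constraint violations, force a relatively interior direction of the linearized cone to be tangent: a certain map of a sphere must not be null-homotopic. For pointwise Lipschitz constraints whose violation patterns are prescribed only where the violated gradients have large rank, the exact condition is that this map is not null-homologous. The homotopy condition is weaker than the Mangasarian-Fromovitz condition, than quasinormality and, for smooth data, than the local error bound. Kuhn-Tucker rules for weak Pareto minima follow. They contain a closure, which can be dropped when the implicit equalities have polyhedral subdifferentials.

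**Key words:** contingent cone, constraint qualification, Dini derivative, essential map.

**MSC:** 90C29, 90C46.

**RESUMEN**

Se consideran igualdades continuas y Fréchet diferenciables en un punto de $\mathbb R^n$, y desigualdades con derivada direccional convexa, Hadamard diferenciables o cuasiconvexas, continuas si son igualdades implícitas. Una condición homotópica determina exactamente cuándo las derivadas y las direcciones permitidas para el residuo garantizan que una dirección relativamente interior al cono linealizado sea tangente. Para datos puntualmente lipschitzianos, con información sobre los rangos, la condición exacta es homológica. Se deducen reglas de Kuhn-Tucker, con una clausura que se omite en el caso poliédrico.

## 1. INTRODUCTION

Multiplier rules remain valid when the equality constraints are continuous and have a derivative only at the optimum. Di (1996) developed this for Fréchet differentiable data. Novo and Jiménez (2004, Theorems 3.6, 3.7 and 3.10) admitted Hadamard differentiable or quasiconvex inequalities with convex derivative. Under a Mangasarian-Fromovitz qualification, they showed that the contingent and linearized cones coincide and derived a Kuhn-Tucker rule for Pareto minima. Related works add a set constraint (Jiménez and Novo 2002), weaken continuity (Blot 2016) or allow nonsmooth equalities (Dolgopolik 2020), which are not treated here. For differentiable equalities, their qualifications remain of Mangasarian-Fromovitz type.

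Much weaker qualifications are known for smooth data. One family restricts the constraints that can be violated together. It includes quasinormality (Hestenes 1975; Bertsekas and Ozdaglar 2002) and its directional and relaxed forms (Bai, Ye and Zhang 2019; Andreani, Haeser, Schuverdt and Secchin 2024). Another restricts the ranks of the gradients (Janin 1984; Andreani, Haeser, Schuverdt and Silva 2012; Andreani, da Rosa and Secchin 2025). Quasinormality and these rank conditions imply a local error bound. Versions for locally Lipschitz data appear in Xu and Ye (2020) and Luo (2026). All these conditions are sufficient ones. We ask for the weakest condition that can be stated with such information, in the setting of Novo and Jiménez.

Section 2 collects definitions and auxiliary facts, and Section 3 contains the results. Assume hypotheses (H1)-(H3) of that section, and let $d$ be the codimension of the linearized cone. Each nonzero direction $v$ in the relative interior of that cone determines a map $\kappa$ of a $(d-1)$-sphere, built from the derivatives at the point. We prove the following.

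1. Prescribe an open set or subcomplex $\Omega$ for the normalized violations along $v$. Then $v$ is tangent for all systems with these data if and only if $\kappa$ is not null-homotopic in $\Omega$ (Theorem 3.3).

2. For pointwise Lipschitz constraints, prescribe a complex $\Delta$ of violation patterns that contains those of the linearization. Impose it only at almost every point where the violated gradients have rank greater than $d$. Then $v$ is tangent for all such systems if and only if $\kappa$ is not null-homologous in $\Delta$ (Theorem 3.5).

3. The first condition follows from the hypotheses of Novo and Jiménez, from quasinormality and, for smooth data, from the error bound (Proposition 3.7). It is strictly weaker even for polynomials (Example 3.8). No algorithm can replace it, even for $C^\infty$ systems in three variables (Proposition 3.9).

Theorem 3.10 gives the resulting multiplier rule and its converse. Exactness always refers to a class of systems: an individual system may have the expected tangent cone although our conditions fail. The counterexamples in items 1 and 2 need not be $C^1$.

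Two ideas are borrowed. The link between robust solvability of equations, extension of maps and undecidability is found in Franek and Krčál (2015), for perturbations bounded in norm. The projection argument in Theorem 3.5 is that of Federer and Fleming (1960).

## 2. NOTATIONS AND PRELIMINARIES

The symbols cl, int, ri, co, cone and Lin have their usual meaning. We write $|\cdot|$ for the Euclidean norm, $a^+=\max\{a,0\}$, and $\mathcal H^k$ for Hausdorff measure. For $f:\mathbb R^n\to\mathbb R^p$ consider

$$\text{(MP)}\qquad \text{Min}\{f(x):x\in S\}.$$

A point $x_0\in S$ is a weak local Pareto minimum if no $x\in S$ near $x_0$ satisfies $f_i(x)<f_i(x_0)$ for all $i$.

**Definition 2.1.** The contingent cone and the cone of attainable directions are

$$T(S,x_0)=\Big\{v:\liminf_{t\to0^+}\frac{\operatorname{dist}(x_0+tv,S)}t=0\Big\},\qquad A(S,x_0)=\Big\{v:\lim_{t\to0^+}\frac{\operatorname{dist}(x_0+tv,S)}t=0\Big\}.$$

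Both are closed, and $A(S,x_0)\subset T(S,x_0)$. The normal cone $N(S,x_0)$ is the polar $T(S,x_0)^*$.

The Dini derivative of a real function $\varphi$ is $D\varphi(x_0,u)=\lim_{t\to0^+}(\varphi(x_0+tu)-\varphi(x_0))/t$. The function is Hadamard differentiable at $x_0$ if, for every $u$, the limit persists when $u$ is replaced by $u'\to u$. When $D\varphi(x_0,\cdot)$ is convex, its subdifferential at $0$ is written $\partial_D\varphi(x_0)$.

**Definition 2.2.**

(a) $\varphi$ is *admissible* at $x_0$ if $D\varphi(x_0,\cdot)$ is finite and convex, and $\varphi$ is either Hadamard differentiable at $x_0$ or quasiconvex on a neighborhood of $x_0$.

(b) A map $F$ is *calm* (pointwise Lipschitz) at $x$ if $\limsup_{x'\to x}|F(x')-F(x)|/|x'-x|<\infty$.

Differentiable maps and locally Lipschitz maps are calm. The next lemma is in the spirit of Crouzeix (1981).

**Lemma 2.3.** Let $\varphi$ be admissible at $x_0$, $q=D\varphi(x_0,\cdot)$, $t_l\to0^+$ and $u_l\to u$. Put $\varphi_l(z)=(\varphi(x_0+t_lz)-\varphi(x_0))/t_l$. Then $\limsup\varphi_l(u_l)\le q(u)$ and $\varphi_l(u_l)^+\to q(u)^+$.

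**Proof.** Only the quasiconvex case needs an argument. Take a simplex with $u$ in its interior. For large $l$, $\varphi_l(u_l)$ is at most the maximum of $\varphi_l$ over the vertices. Letting $l\to\infty$ and shrinking the simplex proves the first claim.

For the second we may assume $q(u)>0$. Given $\theta\in(0,1)$, write $\theta u=\theta u_l+(1-\theta)z_l$, so that $z_l\to0$. Then $\varphi_l(\theta u)\le\max\{\varphi_l(u_l),\varphi_l(z_l)\}$. The left side tends to $\theta q(u)>0$, while $\limsup\varphi_l(z_l)\le0$. Hence $\liminf\varphi_l(u_l)\ge\theta q(u)$, and we let $\theta\to1$. ∎

We use the following known facts.

**Proposition 2.4.**

(a) (From Aubin and Frankowska 1990, Theorem 3.2.1.) Let $B$ be the closed unit ball of a Euclidean space $W$. Let $\Theta:B\rightrightarrows W$ be upper semicontinuous with nonempty compact convex values. If $\langle\zeta,w\rangle\ge c>0$ for all $w\in\partial B$ and $\zeta\in\Theta(w)$, then $\Theta(B)$ contains every $z\in W$ with $|z|<c$.

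(b) (Stepanov's theorem and the area formula; Federer 1969, 3.1.8, 3.1.9 and 3.2.3.) A map calm at every point of an open set is differentiable almost everywhere in it. Suppose a map of $k$ variables is calm at every point of a set and has derivative of rank $<k$ at almost every point of that set. Then the image of the set is $\mathcal H^k$-null. Conversely, a locally Lipschitz map of any number of variables has rank $<k$ almost everywhere on the preimage of an $\mathcal H^k$-null Borel set.

(c) (Hurewicz; Hatcher 2002, Theorems 2A.1 and 4.32.) For $k\ge2$, a null-homologous map of the $k$-sphere into a $(k-1)$-connected complex is null-homotopic. A null-homologous loop in a connected complex is homotopic to a product of commutators.

A compact polyhedron is a Lipschitz retract of one of its neighborhoods. Therefore, if a Lipschitz map from the boundary of a ball or cylinder into such a polyhedron has a continuous extension, it has a Lipschitz one. Homology is always reduced and has integer coefficients.

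## 3. THE CONTINGENT CONE AND APPLICATIONS TO OPTIMALITY CONDITIONS

Let $S=\{x:g(x)\le0,\ h(x)=0\}$, with $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$. Fix $x_0\in S$ and let $J_0=\{j:g_j(x_0)=0\}$. The linearized cone and the set of its implicit equalities are

$$C=\{u:Dg_j(x_0,u)\le0\ \forall j\in J_0,\ \nabla h(x_0)u=0\},\qquad J_1=\{j\in J_0:Dg_j(x_0,\cdot)=0\text{ on }C\}.$$

For smooth data, $J_1$ is the index set used by Andreani et al. (2012). By a *system* we mean a pair $(g,h)$ such that:

(H1) $h$ is continuous near $x_0$ and Fréchet differentiable at $x_0$, and $g_j$ is continuous at $x_0$ for $j\notin J_0$;

(H2) $g_j$ is admissible at $x_0$ for $j\in J_0$;

(H3) $g_j$ is continuous near $x_0$ for $j\in J_1$.

Two systems have the *same linearization* if they share $J_0$, $\nabla h(x_0)$ and the functions $Dg_j(x_0,\cdot)$, $j\in J_0$. Put $L=\operatorname{Lin}C$, $W=L^\perp$ and $d=\dim W$. Let $B$ be the closed unit ball of $W$ and $\partial B$ its unit sphere, which is empty if $d=0$.

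The *residual* and the linearized residual are

$$\rho(x)=\big((g_j(x)^+)_{j\in J_1},\,h(x)\big),\qquad \rho_0(u)=\big((Dg_j(x_0,u)^+)_{j\in J_1},\,\nabla h(x_0)u\big).$$

They take values in $P=\mathbb R_+^{J_1}\times\mathbb R^r$. Let $\|\cdot\|$ be the $\ell_1$ norm, $\hat y=y/\|y\|$, and $\Sigma=\{y\in P:\|y\|=1\}$.

The set $\Sigma$ is a simplicial complex. Its vertices are signed unit vectors, and they correspond to the constraints $g_j\le0$ $(j\in J_1)$, $h_k\le0$ and $-h_k\le0$. We write these constraints as $G_i\le0$, $i\in E$, and put $q_i=DG_i(x_0,\cdot)$. Every $y\in P$ has coordinates $y_i\ge0$, $i\in E$, with $\|y\|=\sum y_i$. Its support $\operatorname{supp}y=\{i:y_i>0\}$ is empty or a face of $\Sigma$. In particular $\rho_i=G_i^+$, so $\operatorname{supp}\rho(x)$ lists the constraints of $E$ violated at $x$.

If $J_1\ne\emptyset$, then $\Sigma$ is contractible. If $J_1=\emptyset$, it is a sphere of dimension $r-1$, and the next lemma gives $d=\operatorname{rank}\nabla h(x_0)\le r$. Finally, let

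$$V_\varepsilon(v)=\{x_0+tu:0<t<\varepsilon,\ |u-v|<\varepsilon\}.$$

**Lemma 3.1.**

(i) $T(S,x_0)\subset C$, and $\rho(x_0+tu)/t\to\rho_0(u)$ as $t\to0^+$, uniformly for bounded $u$.

(ii) Let $v\in\operatorname{ri}C$ and let $\varepsilon$ be small. If $|u-v|<\varepsilon$, then $Dg_j(x_0,u)<0$ for $j\in J_0\setminus J_1$, and $\rho_0(u)=0\Leftrightarrow u\in C\Leftrightarrow u\in L$. A point $x\in V_\varepsilon(v)$ is feasible if and only if $\rho(x)=0$.

(iii) If $v\in\operatorname{ri}C$, then $\partial q_i(v)\subset W\cap\partial_DG_i(x_0)$.

**Proof.** Part (i) follows from Lemma 2.3.

For $j\in J_0\setminus J_1$ there is $u'\in C$ with $Dg_j(x_0,u')<0$. Since $v$ lies in an open segment joining $u'$ to a point of $C$, convexity gives $Dg_j(x_0,v)<0$. By Lemma 2.3 and (H1), all $g_j$ with $j\notin J_1$ are negative on $V_\varepsilon(v)$ for small $\varepsilon$. The rest of (ii) follows from the continuity of the derivatives and the definition of relative interior.

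Part (iii) holds because $q_i$ is sublinear and vanishes on a neighborhood of $v$ in $L$. ∎

For $v\in\operatorname{ri}C\setminus\{0\}$ and small $\delta>0$ we can therefore define the Lipschitz map

$$\kappa=\kappa_\delta:\partial B\to\Sigma,\qquad \kappa(w)=\hat\rho_0(v+\delta w).$$

It depends only on the linearization.

**Definition 3.2.** Let $\Omega$ be an open subset or a subcomplex of $\Sigma$.

(a) $\Omega$ *bounds the system along* $v$ if there are $\varepsilon>0$ and a compact $\Omega_0\subset\Omega$ such that $\hat\rho(x)\in\Omega_0$ whenever $x\in V_\varepsilon(v)$ and $\rho(x)\ne0$.

(b) In that case, $\kappa$ is *essential in* $\Omega$ if it has no continuous extension $B\to\Omega$.

By Lemma 3.1(i), condition (a) implies $\hat\rho_0(u)\in\Omega_0$ for all $u\notin L$ near $v$. Thus the maps $\kappa_\delta$ with small $\delta$ are homotopic in $\Omega$, and (b) does not depend on $\delta$. For $d=0$, (b) means $\Omega=\emptyset$.

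**Theorem 3.3.** Let $v\in\operatorname{ri}C\setminus\{0\}$ and let $\Omega$ bound the system along $v$. Consider the class of all systems with the same linearization that are bounded by $\Omega$ along $v$. The following statements are equivalent:

(a) $\kappa$ is essential in $\Omega$.

(b) $v$ is attainable for every system of the class.

(c) $v$ belongs to the contingent cone for every system of the class.

The counterexamples come from the next lemma. There and in the proofs of Theorems 3.3 and 3.5 we take $x_0=0$ and $|v|=1$.

**Lemma 3.4.** Let $\eta\in(0,1)$ be so small that

$$Z=\{l+w:l\in L,\ w\in W,\ |l-v|\le\eta,\ |w|\le\eta\}$$

lies in the ball of Lemma 3.1(ii), and let $\kappa=\kappa_\eta$. Suppose that $\Phi:B\times(0,\infty)\to P\setminus\{0\}$ is continuous and that, for some constant $M$,

$$\|\Phi(w,R)\|\le MR,\qquad \Phi(w,R)=R\kappa(w)\ \text{ for }w\in\partial B.$$

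Then there are a continuous system with the same linearization and an open set $U$ such that:

(i) Some open cone containing $v$ has no feasible point.

(ii) Outside $U$, the constraints indexed by $J_0$ and the equalities coincide with their linearizations. At each point of $U$, the inequalities outside $J_1$ hold strictly, and the residual is a value of $\Phi$ or a positive multiple of a point of $\hat\rho_0(Z\setminus L)$.

(iii) If $\Phi$ is locally Lipschitz, the system is calm everywhere and locally Lipschitz on $U$.

**Proof.** Take $\tilde g_j=-1$ for $j\notin J_0$ and $\tilde g_j=Dg_j(0,\cdot)$ for $j\in J_0\setminus J_1$. It remains to define $\tilde F=((\tilde g_j)_{j\in J_1},\tilde h)$. Let $F_0=((Dg_j(0,\cdot))_{j\in J_1},\nabla h(0))$.

Write $x=l+w$ with $l\in L$ and $w\in W$, and put

$$R=R(l)=\min\{|l|,1/3\}\,\big(\eta|l|-\big|l-|l|v\big|\big)^+,\qquad U=\{x:|w|<3R(l)\}.$$

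The function $R$ is locally Lipschitz, and $R(l)\le|l|^2$. If $x\in U$, then $l\in C$ and $x/|l|\in Z$.

Set $\tilde F=F_0$ outside $U$. On $U$, with $s=|w|/R$, define

$$\tilde F(x)=\begin{cases}\Phi(w/R,R),&s\le1,\\[2pt] \big[(2-s)R+(s-1)\|\rho_0(x)\|\big]\,\hat\rho_0\Big((2-s)\big(v+\eta\tfrac w{|w|}\big)+(s-1)\tfrac x{|l|}\Big),&1\le s\le2,\\[2pt] (3-s)\rho_0(x)+(s-2)F_0(x),&2\le s<3.\end{cases}$$

The argument of $\hat\rho_0$ lies in the convex set $Z$. Its $W$-component is a positive multiple of $w$, so it is not in $L$. The formulas agree at $s=1,2,3$. Hence $\tilde F$ is continuous on $\{R>0\}$, and locally Lipschitz there if $\Phi$ is.

On $U$ we have $F_0(l)=0$, and $F_0$ is Lipschitz. Consequently, for some constant $M'$,

$$\|\tilde F(x)-F_0(x)\|\le M'R(l)\qquad\text{for all }x.$$

This shows that $\tilde F$ is calm at every point where $R=0$. It also gives $\tilde F=F_0+O(|x|^2)$, so the linearization is unchanged.

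The new residual equals $\tilde F$ where $s\le2$, and equals $\rho_0$ elsewhere. This proves (ii) and (iii). Finally, consider the open cone defined by $R(l)>0$ and $|w|<\eta|l|$. At a point of this cone, either $s\le2$ and $\tilde F(x)\neq0$, or $w\ne0$ and the residual is $\rho_0(x)\ne0$. This proves (i). ∎

**Proof of Theorem 3.3.** (a)⇒(b). Suppose that $v$ is not attainable for a system of the class. Then for every small $\delta$ there are arbitrarily small $t>0$ such that $t(v+\delta B)$ contains no feasible point. Fix $\delta$. For these $t$, the maps $\varphi_t(w)=\hat\rho(t(v+\delta w))$ are continuous from $B$ to $\Omega_0$.

By Lemma 3.1(i), $\varphi_t\to\kappa$ uniformly on $\partial B$. The set $\Omega$ is a retract of an open neighborhood in $\Sigma$, and $\Omega_0$ is compact. So, for small $t$, the normalized segments from $\kappa(w)$ to $\varphi_t(w)$ stay in that neighborhood. Retracting them gives a homotopy in $\Omega$ from $\kappa$ to $\varphi_t|_{\partial B}$. Hence $\kappa$ extends to $B$, contrary to (a).

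(b)⇒(c) is clear.

(c)⇒(a). Suppose that $\varphi:B\to\Omega$ extends $\kappa_\eta$, with $\eta$ small. Apply Lemma 3.4 to $\Phi(w,R)=R\varphi(w)$. Along $v$, the normalized residuals of the new system lie in the compact set $\Omega_0\cup\varphi(B)\subset\Omega$. Thus the system belongs to the class, and $v$ is not in its contingent cone. ∎

The theorem remains exact if one prescribes, on a whole neighborhood of $x_0$, the complex of all sets of constraints that may be violated together. In that case $\Omega$ consists of those sets that are faces of $\Sigma$. Indeed, by Lemma 3.4(ii), the counterexample violates only faces of $\Omega$ and sets violated by the linearization. The given system also violates each of the latter sets arbitrarily near $x_0$.

We next take ranks into account. Points where the violated gradients have rank at most $d$ can be ignored, and the exact condition then changes from homotopy to homology.

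**Theorem 3.5.** Let $v\in\operatorname{ri}C\setminus\{0\}$, and let $\Delta$ be a subcomplex of $\Sigma$ containing $\hat\rho_0(u)$ for all $u\notin L$ near $v$. Consider the class of systems with the given linearization such that, for some $\varepsilon>0$, the $G_i$ are calm at every point of $V_\varepsilon(v)$ and

$$\operatorname{rank}\{\nabla G_i(x):G_i(x)>0\}>d\ \Longrightarrow\ \operatorname{supp}\rho(x)\in\Delta\qquad\text{for almost every }x\in V_\varepsilon(v).\tag{1}$$

The following statements are equivalent:

(a) $\kappa_*[\partial B]\ne0$ in $\tilde H_{d-1}(\Delta)$. (For $d=0$ this means $\Delta=\emptyset$.)

(b) $v$ is attainable for every system of the class.

(c) $v$ belongs to the contingent cone for every system of the class.

**Proof.** Let $Y$ be the union of $\Delta$ and all faces of $\Sigma$ with at most $d$ vertices. The complexes $Y$ and $\Delta$ have the same $d$-simplices, so $\tilde H_{d-1}(\Delta)\to\tilde H_{d-1}(Y)$ is injective. Below, $\operatorname{cone}\Delta$ denotes the union of $\{0\}$ and the rays through points of $\Delta$, and similarly for $Y$.

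(a)⇒(b). Suppose that $v$ is not attainable for a system of the class. We show that $\kappa$ is null-homologous in $Y$.

*Step 1: a map of a cylinder.* Fix a small $\delta<\varepsilon$, and put $X(w,t)=t(v+\delta w)$ and $\theta=1/(2|E|)$. As in the previous proof, there is a small $t_0<\varepsilon$ with $\rho(X(w,t_0))\ne0$ for all $w\in B$. Since $\hat\rho(X(\cdot,t))\to\kappa$ uniformly on $\partial B$, we may also assume that

$$\rho_i(X(w,t))\le\theta\|\rho(X(w,t))\|\qquad\text{if }w\in\partial B,\ 0\le t\le t_0,\ \kappa_i(w)=0.\tag{2}$$

Put $D=B\times[0,t_0]$, $4b=\min_{w\in B}\|\rho(X(w,t_0))\|>0$ and $\tau=\theta b$. Define the Lipschitz map $\pi:P\to P$ by

$$\pi(y)_i=(y_i-\theta\|y\|-\tau)^+.$$

It satisfies $\operatorname{supp}\pi(y)\subset\operatorname{supp}y$ and $\|\pi(y)\|\ge(\|y\|-b)/2$.

The set $D_1=\{z\in D:\|\rho(X(z))\|\ge\tau/2\}$ is compact and contained in $\{t>0\}$. Choose a small $e\in\mathbb R^n$ with the following three properties:

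- $\|\rho(e+X(z))-\rho(X(z))\|\le\tau/2$ on $D$;
- $e+X(D_1)\subset V_\varepsilon(v)$;
- for almost every $z\in D_1$, the $G_i$ are differentiable at $e+X(z)$ and the implication (1) holds there.

The first two hold for all small $e$, and the third holds for almost all of them by Fubini's theorem.

Let $\Xi(z)=\pi(\rho(e+X(z)))$. This map is continuous on $D$ and vanishes outside $D_1$. By (2) and the choice of $e$,

$$\Xi(w,0)=0,\qquad\|\Xi(w,t_0)\|\ge b,\qquad\operatorname{supp}\Xi(w,t)\subset\operatorname{supp}\kappa(w)\ \text{ for }w\in\partial B.\tag{3}$$

If $\Xi(z)\notin\operatorname{cone}\Delta$, then $I=\operatorname{supp}\rho(e+X(z))$ is not in $\Delta$. On the part of $D_1$ corresponding to a fixed $I\notin\Delta$, the residual is given by the map $(G_i(e+X(z)))_{i\in I}$. This map of $d+1$ variables is calm there and, by (1), has rank at most $d$ almost everywhere there. Proposition 2.4(b) gives

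$$\mathcal H^{d+1}\big(\Xi(D)\setminus\operatorname{cone}\Delta\big)=0.\tag{4}$$

*Step 2: projection.* The simplices $\sigma'=\operatorname{co}(\{0\}\cup b\sigma)$, with $\sigma$ a face of $\Sigma$, triangulate $\{y\in P:\|y\|\le b\}$. Treat the faces $\sigma\notin Y$ in order of decreasing dimension.

For such a face, $\dim\sigma'\ge d+1$. By (4), some point of $\operatorname{ri}\sigma'$ is missed by the image. Project the part of the image in $\sigma'$ radially from that point onto the relative boundary of $\sigma'$, and leave the rest fixed. The new map is continuous, because the interiors of the larger simplices containing $\sigma'$ have already been cleared. The projection is Lipschitz on the compact part of the image in $\sigma'$, so (4) is preserved.

Points of $\operatorname{cone}\Delta$ and points of norm at least $b$ never move. We end with a continuous map

$$D\to\operatorname{cone}Y\cup\{y\in P:\|y\|\ge b\}$$

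that agrees with $\Xi$ on $\partial D$.

*Step 3: suspension.* Collapsing $\{\|y\|\ge b\}$ to a point turns the target into the suspension of $Y$. (The suspension of the empty set consists of two points.) The restriction of the resulting map to $\partial D$ is null-homotopic, and it is constant on the bottom and on the top of $D$.

For $w\in\partial B$, join $\Xi(w,t)$ to $(bt/t_0)\kappa(w)$ by a segment. By (3), this segment lies in the cone over the face $\operatorname{supp}\kappa(w)$, on which the norm is linear. It reduces to $0$ for $t=0$, and all its points have norm at least $b$ for $t=t_0$. Hence the boundary map is homotopic to the suspension of $\kappa$.

The suspension isomorphism now gives $\kappa_*[\partial B]=0$ in $\tilde H_{d-1}(Y)$, contrary to (a).

(b)⇒(c) is clear.

(c)⇒(a). Suppose that $\kappa=\kappa_\eta$, with $\eta$ small, is null-homologous in $\Delta$, and hence in $Y$.

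*Case $d\ne2$.* Then $\kappa$ has a Lipschitz extension $\varphi:B\to Y$. For $d\le1$ this is immediate. For $d\ge3$, the complex $\Sigma$ is $(d-2)$-connected and has the same $(d-1)$-skeleton as $Y$. So $Y$ is $(d-2)$-connected, and Proposition 2.4(c) applies.

Lemma 3.4 with $\Phi(w,R)=R\varphi(w)$ gives a calm system for which $v$ is not tangent. Along $v$, each of its violated sets belongs to $\Delta$ or has at most $d$ elements. Thus (1) holds.

*Case $d=2$.* If $J_1=\emptyset$ and $r=2$, then $\kappa$ is a homeomorphism onto $\Sigma$ and cannot be null-homologous. Hence $\Sigma$ is simply connected, and $Y$ is connected.

By Proposition 2.4(c), $\kappa$ is homotopic in $Y$ to $\gamma\circ\omega$, where:

- $\Gamma$ is a finite wedge of circles $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$;
- $\gamma:\Gamma\to Y$ is Lipschitz;
- $\omega:\partial B\to\Gamma$ is the loop $[\alpha_1,\beta_1]\cdots[\alpha_k,\beta_k]$.

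Form a polyhedron $Q$ from $\Gamma\times[1/2,1]$ by attaching discs along the circles $\alpha_i\times\{1\}$, $\beta_i\times\{3/4\}$ and $\alpha_i\times\{1/2\}$. Define a Lipschitz map $Q\to P\setminus\{0\}$ as follows. On $\Gamma\times[1/2,1]$ it is $(z,s)\mapsto s\gamma(z)$. On a disc at level $s$ it is $s$ times a Lipschitz filling in $\Sigma$ of the corresponding loop. The same fillings are used at levels $1$ and $1/2$.

Killing all the $\alpha_i$, or all the $\beta_i$, kills $\omega$. So $\omega\times\{s\}$ has a Lipschitz filling within level $s$ of $Q$, for $s=1,3/4,1/2$. We take the filling at level $1/2$ to be a copy of that at level $1$.

The part of $Q$ between two consecutive levels, including their discs, is contractible. Hence the three fillings extend to a Lipschitz map $B\times[1/2,1]\to Q$ that sends $(w,R)$ to $(\omega(w),R)$ for $w\in\partial B$.

Compose this map with $Q\to P\setminus\{0\}$. Then add to $B$ an outer collar, on which the map is $R$ times a Lipschitz homotopy in $Y$ from $\gamma\circ\omega$ to $\kappa$. After rescaling the ball, we obtain $\Phi$ on $B\times[1/2,1]$ with $\Phi(w,1/2)=\Phi(w,1)/2$. Extend it to $B\times(0,\infty)$ by $\Phi(w,2R)=2\Phi(w,R)$.

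This $\Phi$ is locally Lipschitz and satisfies the hypotheses of Lemma 3.4. Its values outside $\operatorname{cone}Y$ lie in countably many Lipschitz images of discs, and so form an $\mathcal H^3$-null set. By Proposition 2.4(b), the residual of the system given by the lemma has rank at most $2$ at almost every point of $U$ where its support is not in $Y$. Up to sign, the violated gradients are rows of the derivative of the residual. At the remaining points along $v$, the violated set belongs to $\Delta$ or has at most two elements. Thus (1) holds, while $v$ is not tangent. ∎

Once $\kappa$ is represented by a simplicial cycle, condition (a) says that a finite linear system has no integer solution.

As a special case, let the $G_i$ have Fréchet gradients $a_i$ at $x_0$. By Lemma 3.1 these gradients span $W$. Let $\Delta$ consist of the sets of constraints that the linearization can violate together. The map $y\mapsto\sum y_ia_i$ has no zero on $\Delta$, and $\langle\sum\kappa_i(w)a_i,w\rangle>0$ on $\partial B$. Its composition with $\kappa$ therefore has degree one, and (a) holds. The constant rank condition of Andreani et al. (2012) is the situation in which the premise of (1) never occurs.

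**Theorem 3.6.** Suppose that, for every $v$ in a dense subset of $\operatorname{ri}C\setminus\{0\}$, one of the following holds:

(Q1) $\kappa$ is essential in some set that bounds the system along $v$.

(Q2) The system belongs to the class of Theorem 3.5 for some $\Delta$ in which $\kappa$ is not null-homologous.

Then:

(i) $A(S,x_0)=T(S,x_0)=C$.

(ii) $N(S,x_0)=\operatorname{cl}\Big(\sum_{j\in J_0}\operatorname{cone}\partial_Dg_j(x_0)+\operatorname{Lin}\{\nabla h_k(x_0):k=1,\dots,r\}\Big)$.

The closure can be omitted if $\partial_Dg_j(x_0)$ is a polytope for every $j\in J_1$.

**Proof.** The cone $A(S,x_0)$ is closed and contains $0$. So (i) follows from Theorems 3.3 and 3.5 and Lemma 3.1(i). Part (ii) is the bipolar theorem.

In the polytope case, the cone $\{u:q_i(u)\le0\ \forall i\in E\}$ is polyhedral, and its polar is generated by the sets $\partial_DG_i(x_0)$. By Lemma 3.1(ii), it contains a point at which $Dg_j(x_0,\cdot)<0$ for all $j\in J_0\setminus J_1$. Corollaries 23.7.1 and 23.8.1 of Rockafellar (1970) then give $C^*$ without closure. ∎

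A convex set constraint $x\in K$, with $x_0\in K$, can be added if $C$ meets $\operatorname{int}T(K,x_0)$. Vectors of $C\cap\operatorname{int}T(K,x_0)$ are then dense in $C\cap T(K,x_0)$, and a curve leaving $x_0$ with such a velocity remains in $K$ for small times. Thus (i) yields $T(S\cap K,x_0)=C\cap T(K,x_0)$.

We now compare (Q1) with earlier qualifications.

**Proposition 3.7.** Condition (Q1) holds at every $v\in\operatorname{ri}C\setminus\{0\}$ in each of the following cases:

(a) $\nabla h(x_0)$ has rank $r$, and some $u\in\operatorname{Ker}\nabla h(x_0)$ satisfies $Dg_j(x_0,u)<0$ for all $j\in J_0$.

(b) (Quasinormality.) There is no $y\in\Sigma$ such that $0\in\sum y_i\partial_DG_i(x_0)$ and points arbitrarily near $x_0$ violate all the constraints in $\operatorname{supp}y$.

(c) The $G_i$ are strictly differentiable at $x_0$, and $\operatorname{dist}(x,S)\le M\big(\sum_jg_j(x)^++\sum_k|h_k(x)|\big)$ near $x_0$ for some $M$.

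(d) The $G_i$ are Fréchet differentiable at $x_0$, and no point near $x_0$ violates more than $d$ of them.

**Proof.** For any continuous extension $\varphi:B\to\Sigma$ of $\kappa_\delta$, let $\Theta(w)$ be the orthogonal projection onto $W$ of $\sum\varphi_i(w)\,\partial q_i(v+\delta w)$. If $w\in\partial B$ and $\zeta\in\Theta(w)$, convexity and $q_i(v)=0$ give

$$\langle\zeta,\delta w\rangle\ge\sum_i\kappa_i(w)\,q_i(v+\delta w)>0.$$

By compactness and Proposition 2.4(a),

$$\Theta(B)\text{ is a neighborhood of }0\text{ in }W.\tag{5}$$

In case (d), let $\Omega$ consist of the faces with at most $d$ vertices. If $\varphi$ took values in $\Omega$, then $\Theta(B)$ would lie in finitely many simplices of dimension less than $d$. This contradicts (5).

For the other cases put $\Psi(y)=\sum y_i\partial q_i(v)\subset W$. Let $\Lambda$ be the compact set of all limits of $\hat\rho(x_l)$, where $x_l=x_0+t_lu_l$, $t_l\to0^+$, $u_l\to v$ and $\rho(x_l)\ne0$. We claim that $0\notin\Psi(y)$ for every $y\in\Lambda$.

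In case (a), $J_1=\emptyset$ and the $\nabla h_k(x_0)$ are independent, so the claim is clear. In case (b), it follows from Lemma 3.1(iii).

In case (c), suppose that $\sum y_i\nabla G_i(x_0)=0$ with $y=\lim\hat\rho(x_l)$. Choose $x_l'\in S$ with $|x_l-x_l'|\le2M\|\rho(x_l)\|$. For large $l$,

$$\sum y_i\rho_i(x_l)=\sum y_iG_i(x_l)\le\sum y_i\big(G_i(x_l)-G_i(x_l')\big)=o(\|\rho(x_l)\|).$$

Dividing by $\|\rho(x_l)\|$ and passing to the limit gives $\sum y_i^2\le0$, which is absurd.

Thus, for some $\beta>0$, the open set $\Omega=\{y\in\Sigma:\operatorname{dist}(0,\Psi(y))>\beta\}$ contains $\Lambda$. It therefore bounds the system along $v$. For small $\delta$, every point of $\partial q_i(v+\delta w)$, $w\in B$, is within $\beta$ of $\partial q_i(v)$. An extension $\varphi:B\to\Omega$ would then give $0\notin\Theta(B)$, contrary to (5). ∎

In case (a), hypothesis (H3) is empty and the closure in Theorem 3.6 can be omitted. That theorem therefore contains Theorems 3.6 and 3.7 of Novo and Jiménez (2004). Their continuous Dini-quasiconvex constraints are quasiconvex by their Proposition 2.5(c).

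**Example 3.8.** In $\mathbb R^3$, at $x_0=0$, consider

$$g_1=y+z^4-x^2,\qquad g_2=-y+z^4-x^2,\qquad g_3=x-z^2,\qquad g_4=-x-z^2.$$

Here $C$ is the $z$-axis and $d=2$. If $g_1$ and $g_2$ are both positive, then $|x|<z^2$, so $g_3$ and $g_4$ are negative. Also, $g_3$ and $g_4$ are never both positive. No point violates three constraints, and (Q1) holds by Proposition 3.7(d).

On the other hand, $S=\{y=0,\ |x|=z^2\}$. At $(0,0,t)$ the residual has norm $2t^4$, whereas the distance to $S$ is of order $t^2$. The error bound fails along both directions of $C$, and so does every qualification that implies it. At the same points $\nabla g_1+\nabla g_2=(0,0,8t^3)$, while all gradients at the origin lie in the plane $z=0$. Hence the cone-continuity property of Andreani, Martínez, Ramos and Silva (2016) fails as well.

The next result shows that the homotopy condition has no algorithmic substitute, even for smooth data. Let $a_1=(1,0)$, $a_2=(0,1)$, $a_3=(-1,-1)$, and $a_j=0$ for $j>3$. For a simplicial complex $\Delta$ on $\{1,\dots,m\}$, let $\mathcal C(\Delta)$ be the class of $C^\infty$ maps $g:\mathbb R^2\times\mathbb R\to\mathbb R^m$ such that $g(0)=0$, $\nabla g_j(0)=(a_j,0)$, and every nonempty set $\{j:g_j(x)>0\}$ is a face of $\Delta$.

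**Proposition 3.9.** No algorithm decides, given $\Delta$, whether $T(\{g\le0\},0)=C$ for all $g\in\mathcal C(\Delta)$.

**Proof.** By the Novikov-Boone theorem (Rotman 1995, Chapter 12), it is undecidable whether an edge loop in a finite complex $\Gamma$ is null-homotopic. After attaching a triangulated annulus along the loop, we may assume that $\Gamma$ has vertices $4,\dots,m$ and that the loop is $4,5,6,4$.

Obtain $\Delta$ from $\Gamma$ by adding all subsets of the sets $\{i,j,i+3,j+3\}$, $1\le i<j\le3$. The map $i\mapsto i+3$, $i\le3$, defines a simplicial retraction of $\Delta$ onto $\Gamma$. Write points of $\mathbb R^2\times\mathbb R$ as $(w,z)$. Then $C$ is the $z$-axis, and $\kappa$ runs once around the loop $1,2,3,1$.

If the given loop is not null-homotopic in $\Gamma$, the retraction shows that $\kappa$ is essential in $\Delta$. By Theorem 3.6, the contingent cone equals $C$ for all $g\in\mathcal C(\Delta)$.

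Suppose instead that the loop is null-homotopic. Let $Q=\{w:\langle a_i,w\rangle\le1,\ i=1,2,3\}$. There is a continuous map $\varphi:\mathbb R^2\to\Gamma$ whose support outside $Q$ is $\{i+3:i\le3,\ \langle a_i,w\rangle>0\}$. Fix a bounded open set $O\supset Q$. For $j>3$, choose $b_j\ge0$ of class $C^\infty$ and positive exactly on $O\cap\{\varphi_j>0\}$. Put

$$g_i(w,z)=\langle a_i,w\rangle-z^2\quad(i\le3),\qquad g_j(w,z)=e^{-1/z^2}b_j(w/z^2)\quad(j>3),$$

with $g_j(w,0)=0$ for $j>3$. These functions are $C^\infty$ and have the required gradients.

If $z\ne0$ and $w/z^2\in Q$, the violated set is $\operatorname{supp}\varphi(w/z^2)$. At any other nonzero point, it is a nonempty subset of $\{i,i+3:i\le3,\ \langle a_i,w\rangle>0\}$. So $g\in\mathcal C(\Delta)$, and its feasible set is $\{0\}$. Its contingent cone is therefore different from $C$. ∎

We finish with the multiplier rule. The role of the equality $T=C$ in its multiobjective form is known (see Haeser and Ramos 2020). It lets us transfer the exactness of Theorems 3.3 and 3.5 to the rule itself.

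**Theorem 3.10.**

(i) Assume the hypotheses of Theorem 3.6, and let $f_1,\dots,f_p$ be admissible at $x_0$. If $x_0$ is a weak local Pareto minimum of (MP), there is $\lambda\ge0$, $\lambda\ne0$, such that

$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+C^*,\tag{6}$$

where $C^*$ is the cone in Theorem 3.6(ii). If $\partial_Dg_j(x_0)$ is a polytope for every $j\in J_1$, there are also $\mu\ge0$ and $\nu\in\mathbb R^r$ with

$$0\in\sum_{i=1}^p\lambda_i\partial_Df_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Dg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0).$$

(ii) Suppose that condition (a) of Theorem 3.3 or of Theorem 3.5 fails. Then there are a system in the corresponding class and a linear $f:\mathbb R^n\to\mathbb R^n$ such that $x_0$ is a weak Pareto minimum and (6) holds for no nonzero $\lambda\ge0$.

**Proof.** (i) By Lemma 2.3 and minimality, no $u\in T(S,x_0)=C$ satisfies $Df_i(x_0,u)<0$ for all $i$. The convex alternative theorem (Rockafellar 1970, Theorem 21.1) gives $\lambda\ge0$, $\lambda\ne0$, with $\sum\lambda_iDf_i(x_0,\cdot)\ge0$ on $C$. The subdifferential sum rule yields (6). The last assertion follows from Theorem 3.6.

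(ii) Take $x_0=0$. The system constructed through Lemma 3.4 has no feasible point in an open cone containing $v$. Choose linear forms $f_1,\dots,f_n$ such that the simplicial cone $\{u:f_i(u)<0\ \forall i\}$ contains $v$ and lies in that open cone. Then $0$ is a weak Pareto minimum. Since $v\in C$, relation (6) would give $\sum\lambda_if_i(v)\ge0$, which is impossible for a nonzero $\lambda\ge0$. ∎
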